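# Finding Exact Structured Tight Frames by Alternating Projection from a Random Start

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tropp, Dhillon, Heath and Strohmer proposed alternating projection as a method for designing structured tight frames. Their convergence theorem places the accumulation points among the generalized fixed points, which need not solve the design problem. This paper treats constraints that act separately on each frame vector. It gives conditions under which a randomly started run converges geometrically to an exactly tight, exactly structured frame.**

First, fix a compact semialgebraic constraint, and draw the starting vectors independently from an isotropic law with full support. As the number of vectors grows, the probability of success tends to one or to zero, according to an algebraic criterion. Every connected constraint succeeds. Second, for each fixed bound on the peak-to-average-power ratio, a random start with $N$ equal-norm vectors in $\mathbb C^d$ succeeds with probability at least $1-1/N$ once $N\ge Cd\log^3 d$. The constant $C$ and the rate depend only on the bound. Constraints on the Gram matrix are not treated.

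***Index Terms*— Tight frames, alternating projection, random initialization, peak-to-average-power ratio, concentration of measure**

## I. Introduction

ALTERNATING PROJECTION searches for a structured tight frame by passing back and forth between the nearest tight frame and the nearest structured matrix [1]. The main convergence theorem for this method [1, Thm. 4] says that, in each accumulation pair, either matrix is a nearest point to the other. Such a pair may be separated by a positive gap even when a solution exists. Yet the experiments in [1] produced solutions for continuous constraints, and never for finite alphabets. One is led to ask: When does the algorithm find what it is looking for?

### A. Contributions

We consider constraints that confine each frame vector to a scaled copy of a compact set $\mathscr C\subset\mathbb C^d$. The starting vectors are independent, and their expected frame operator is a multiple of the identity. Under the hypotheses below, the conclusion of [1, Thm. 4] improves as follows: with high probability, both sequences of iterates converge to the same structured tight frame, and the gap shrinks by a fixed factor at every step. This responds to the request in [1, Sec. VII-B] for conditions that force convergence to a pair at minimal distance.

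- Theorem 2 covers every compact $\mathscr C$ that satisfies an averaged transversality condition, when there are enough vectors.
- Theorem 4 is a zero–one law for semialgebraic $\mathscr C$ in a fixed dimension, with equal scalings and a starting law of full support. It accounts for the failure on finite alphabets in the limit of many vectors.
- Theorem 5 adds symmetry, concentration and stability hypotheses. It reduces the required number of equal-norm vectors to order $d\log^3d$. No frame has fewer than $d$ vectors.
- Theorem 7 reaches the same conclusion for every fixed bound on the peak-to-average-power ratio (PAR), including the unimodular case. It also permits unequal norms.

### B. Previous Work

Zhu and Li [2] strengthened the results of [1] for prescribed norms and for equiangular frames from subsequential convergence to convergence of the whole sequence. Noll and Rondepierre [3] and Noll [4] proved convergence theorems for subanalytic sets under regularity hypotheses. From a general starting point, this line of work does not decide whether the limit is a solution.

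Lewis, Luke and Malick [5] and Drusvyatskiy, Ioffe and Lewis [6] proved geometric convergence to a solution for runs that begin sufficiently near a transversal intersection point. Here no solution is assumed to exist, and the transversality condition concerns the law of a single vector.

When the vectors are only required to have equal norms, the algorithm is equivalent to Tyler's iteration [7], and much more is known. Kwok, Lau and Ramachandran [8] analyzed the scaling of random frames. Franks and Moitra [9] proved geometric convergence of the iteration, and Lau and Ramachandran [10] did so for $N\ge Cd$ random real vectors. We claim no improvement in that case. Those arguments use the fact that every iterate is a left and right scaling of the first. A PAR constraint destroys this structure, and we know of no earlier guarantee of success under it. For phase retrieval, randomly started alternating projection is studied in [11], [12].

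Several ideas below are borrowed. Lemma 10 adapts the contraction argument of [5], using a three-point inequality as in [2], [3]. The plan of verifying a spectral condition at the start, and then showing that it persists, appears in [8]. Extending a Lipschitz function from a good event in order to apply concentration is a standard device. We combine it with the symmetry of the iteration to control the whole trajectory.

### C. Outline

Section II sets up the problem. Section III states the general convergence results, and Section IV treats the PAR constraint. Section V discusses limitations. Appendix I collects the probabilistic tools, and Appendix II contains the convergence proofs.

## II. Tight Frames with Column Constraints

Throughout, $2\le d\le N$. The symbol $\|\cdot\|$ denotes the spectral norm. Orthogonality and projections refer to the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

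### A. Constraint Sets

Let $\mathscr C\subset\mathbb C^d$ be non-empty and compact, and let $p_1,\dots,p_N$ be positive weights with sum one. Define
$$
\mathscr S=\bigl\{[\sqrt{p_1}\,u_1\ \cdots\ \sqrt{p_N}\,u_N]:u_n\in\mathscr C\bigr\},\qquad
\mathscr X=\{X\in\mathbb C^{d\times N}:XX^*=I\}.
$$
Other tightness parameters reduce to this one by scaling. Put
$$
R=\max_{u\in\mathscr C}\|u\|_2,\qquad p=\max_n p_n,\qquad \beta=R^2p .
$$
Thus $\beta$ is the largest possible squared column norm. If $R^2=d$ and the weights are equal, then $\beta=d/N$.

### B. The Iteration

A *run* begins at $S_0\in\mathscr S$. It chooses $X_j\in\mathscr X$ nearest to $S_j$, and then $S_{j+1}\in\mathscr S$ nearest to $X_j$, in Frobenius norm. Ties may be broken in any way. Write $\sqrt{p_n}\,u_n^j$ for the columns of $S_j$, and set
$$
g_j=\|S_j-X_j\|_F,\qquad E_j=S_jS_j^*-I,\qquad Q_j=(I+E_j)^{-1/2}.
$$
The last matrix is defined when $S_j$ has full rank. In that case $X_j=Q_jS_j$ [1, Thm. 2], and $u_n^{j+1}$ is a point of $\mathscr C$ nearest to $Q_ju_n^j$. By construction,
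$$
g_{j+1}\le\|S_{j+1}-X_j\|_F\le g_j,\qquad \|S_{j+1}-S_j\|_F\le2g_j. \tag{1}
$$
If $\sigma_i$ are the singular values of $S_j$, then $g_j^2=\sum(\sigma_i-1)^2$ and $\|E_j\|_F^2=\sum(\sigma_i^2-1)^2$. Hence $g_j\le\|E_j\|_F$. When $g_j\le1/2$, we also have
$$
\|E_j\|_F\le3g_j,\qquad \|u_n^{j+1}-u_n^j\|_2\le2\|(Q_j-I)u_n^j\|_2\le4Rg_j. \tag{2}
$$

Let $S$ have full rank and nearest tight frame $X$, and let $X'\in\mathscr X$. Expanding with $S=(SS^*)^{1/2}X$ gives the three-point inequality
$$
\begin{aligned}
\|S-X'\|_F^2-\|S-X\|_F^2&=2\operatorname{Re}\langle S,X-X'\rangle\\
&=\operatorname{Tr}\,(X-X')^*(SS^*)^{1/2}(X-X')\\
&\ge\sigma_{\min}(S)\,\|X-X'\|_F^2.
\end{aligned}\tag{3}
$$

A run *succeeds at rate* $q<1$ if $g_{j+1}\le qg_j$ for every $j\ge0$. By (1), the sequences $S_j$ and $X_j$ then have a common limit $\overline X\in\mathscr S\cap\mathscr X$, and
$$
\|S_j-\overline X\|_F\le 2g_0\,q^j/(1-q).
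$$

### C. Random Starting Points

We draw $u_1^0,\dots,u_N^0$ independently from a probability measure $\nu$ on $\mathscr C$. We always assume that $\nu$ is *isotropic*, that is, $\mathbb E\,uu^*=I$.

Let $\mathscr V$ be the real linear span of $\{uu^*-I:u\in\mathscr C\}$. It contains every $E_j$. Call $w$ a *normal at* $v\in\mathscr C$ if $v$ is a point of $\mathscr C$ nearest to $v+w$.

**Definition 1:** Let $0<\kappa\le1$ and $r>0$. The pair $(\mathscr C,\nu)$ is $(\kappa,r)$*-transversal* if there is a Borel family $\{T_u\}_{u\in\mathscr C}$ of real-linear orthogonal projectors on $\mathbb C^d$ such that

1) $\mathbb E\|T_uEu\|_2^2\ge\kappa\|E\|_F^2$ for every $E\in\mathscr V$; and
2) $\|T_uw\|_2\le\frac18\sqrt\kappa\,\|w\|_2$ whenever $w$ is a normal at a point $v$ with $\|v-u\|_\infty\le r$.

The range of $T_u$ represents directions in which $u$ is free to move. One may take $T_u=0$ wherever $\mathscr C$ is irregular.

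## III. Convergence to a Solution

### A. Compact Constraints

**Theorem 2 (Success from a Random Start):** Suppose that $(\mathscr C,\nu)$ is $(\kappa,r)$-transversal, and put
$$
g_*=\frac{\kappa}{3200}\min\{\sqrt\kappa,\ r/R\}.
$$
Every run from $S_0$ succeeds at rate $1-\kappa/40$, except on an event of probability at most
$$
d^2e^{-\kappa/(8\beta)}+3e^{-g_*^2/(4R^2\beta)}.
$$

*Proof:* See Appendix II-A. ∎

**Corollary 3:** Suppose also that $R^2=d$ and that $\kappa,r\ge1/K$. There is $c=c(K)>0$ such that this probability is at most $N^{-2}$ whenever $\beta d^2\log N\le c$.

*Proof:* Substitute $g_*\ge1/(3200K^2\sqrt d)$ and use $d\le N$. ∎

### B. A Zero–One Law

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities in the real and imaginary parts of the coordinates. For these sets, success with many vectors can be characterized.

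**Theorem 4 (Zero–One Law):** Fix a compact semialgebraic set $\mathscr C\subset\mathbb C^d$ and an isotropic law $\nu$ with support $\mathscr C$. Take $p_n=1/N$, and consider the following condition.

> $(*)$ Every Hermitian form $u\mapsto u^*Hu$ that is constant on each connected component of $\mathscr C$ is constant on $\mathscr C$.

- If $(*)$ holds, then every run from $S_0$ succeeds at rate $q$ with probability at least $1-Ce^{-cN}$. The constants $q<1$ and $C,c>0$ depend only on $(\mathscr C,\nu)$.
- If $(*)$ fails, then every run from $S_0$ has $\inf_jg_j>0$, with probability tending to one as $N\to\infty$.

*Proof:* See Appendix II-B. ∎

Every connected set satisfies $(*)$, whatever its singularities. Examples on the sphere of radius $\sqrt d$ include the $k$-sparse vectors for $k\ge2$ and the elementary tensors. Each is invariant under an irreducible compact unitary group, and averaging any law of full support over that group makes it isotropic.

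In contrast, the vectors whose entries are $k$-th roots of unity, $k\ge2$, violate $(*)$. Under the uniform law, the algorithm therefore fails with probability tending to one, although solutions exist whenever $k^d$ divides $N$.

### C. Nearly Minimal Redundancy

For equal weights and vectors of norm $\sqrt d$, one has $\mathbb E\|E_0\|_F^2=d(d-1)/N$. An argument that needs a small initial gap is thus confined to $N$ of order $d^2$ or more. The next theorem passes this barrier. Recall that a *monomial* matrix has exactly one non-zero entry in each row and column.

**Theorem 5 (Success at Polylogarithmic Redundancy):** Let $K\ge2$, and assume the following.

1) *Symmetry.* The set $\mathscr C$ lies on the sphere of radius $\sqrt d$. Both $\mathscr C$ and $\nu$ are invariant under a group $\Gamma$ of monomial unitary matrices that contains $-I$ and acts irreducibly on $\mathbb C^d$.
2) *Transversality.* The pair $(\mathscr C,\nu)$ is $(\kappa,r)$-transversal with $\kappa,r\ge1/K$.
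3) *Concentration.* The measure $\nu$ is the law of $\varphi(\xi)$, where $\xi$ is a real standard Gaussian vector conditioned on a Borel set $A$ of probability at least $1-1/(2N)$, and $\varphi:A\to\mathscr C$ is $K$-Lipschitz.
4) *Stability.* Call a point of $\mathscr C$ *typical* if it lies within $\ell_\infty$ distance $1/K$ of $\operatorname{supp}\nu$. If $u,u'$ are typical and $\|z-u\|_\infty,\|z'-u'\|_\infty\le t\le1/K$, then $z,z'$ have unique nearest points $P(z),P(z')$ in $\mathscr C$, and
$$
\|P(z)-u\|_\infty\le Kt,\qquad\|P(z)-P(z')\|_2\le(1+Kt)\|z-z'\|_2.
$$

There is $c=c(K)>0$ such that, if $\beta\log^3N\le c$, then every run from $S_0$ succeeds at rate $1-\kappa/40$ with probability at least $1-N^{-2}$.

*Proof:* See Appendix II-C. ∎

## IV. Peak-to-Average-Power Ratio

### A. Constraint Sets and Nearness Problems

The PAR of $s\in\mathbb C^d$ is $d\|s\|_\infty^2/\|s\|_2^2$. The problem in [1, Sec. VI] asks for a tight frame whose columns have squared norms $c_1,\dots,c_N>0$ and PAR at most $\rho\ge1$. The tightness parameter must be $\alpha=\sum_nc_n/d$. After division by $\sqrt\alpha$, this is the problem of Section II with
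$$
\mathscr C_\rho=\{u:\|u\|_2^2=d,\ \|u\|_\infty^2\le\rho\},\qquad p_n=\frac{c_n}{\alpha d},\qquad\beta=\frac{\max_nc_n}{\alpha}.
$$

Let $[z]$ be the projection of $z$ onto the convex set $\{\|u\|_\infty^2\le\rho\}$. It truncates the modulus of each entry at $\sqrt\rho$. The formula in the next proposition comes from [1, Alg. 2].

**Proposition 6:** If $\gamma>0$ and $\|[\gamma z]\|_2^2=d$, then $u=[\gamma z]$ is the unique point of $\mathscr C_\rho$ nearest to $z$. If $(\gamma',z',u')$ is another such triple, then
$$
\|u-u'\|_2\le\max\{\gamma,\gamma'\}\,\|z-z'\|_2.
$$

*Proof:* Let $v\in\mathscr C_\rho$. Convexity gives $\operatorname{Re}\langle\gamma z-u,u-v\rangle\ge0$. Since $\|u\|_2=\|v\|_2$, it follows that $2\operatorname{Re}\langle z,u-v\rangle\ge\gamma^{-1}\|u-v\|_2^2$. This proves the first claim. For the second, take $v=u'$, add the same inequality with the roles exchanged, and apply Cauchy–Schwarz. ∎

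### B. Convergence

**Theorem 7 (Success under a PAR Constraint):** For each $\rho\ge1$ there are constants $c>0$ and $q<1$, depending only on $\rho$, with the following property. Suppose that
$$
\max_nc_n\le\frac{c}{\log^3N}\cdot\frac1d\sum_{n=1}^Nc_n. \tag{4}
$$
Form a matrix from $N$ independent, uniformly random unit vectors in $\mathbb C^d$, and let $S_0$ be its nearest structured matrix, which is almost surely unique. With probability at least $1-1/N$, every run from $S_0$ succeeds at rate $q$. In particular, it converges to a tight frame with the prescribed norms whose columns have PAR at most $\rho$.

*Proof:* See Appendix II-D. ∎

Without the factor $c/\log^3N$, condition (4) is the Schur–Horn condition, which is necessary for a tight frame with these norms to exist [1, Sec. II-C]. For equal norms, (4) holds once $N\ge C(\rho)\,d\log^3d$. After normalization, $g_0\le2\sqrt d$, so accuracy $\varepsilon$ takes $O_\rho(\log(d/\varepsilon))$ iterations.

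## V. Discussion

### A. The Starting Point

Theorem 7 cannot hold for every starting point, even among those with a tiny gap. Take $d=2$, an odd $N$ and equal weights. Use $(N+1)/2$ copies of $(1,1)^T$ and $(N-1)/2$ copies of $(1,-1)^T$. These vectors are eigenvectors of $S_0S_0^*$, so the run never moves, and $0<g_0\le\sqrt2/N$. Meanwhile, two rows of the Fourier matrix solve the problem.

### B. Limitations

The results require column constraints and an isotropic random start, whereas [1, Thm. 4] applies to any start and any two closed sets, one of them bounded. In particular, nothing here concerns equiangular frames. The constants have not been optimized. We do not know whether the logarithms in (4) can be removed.

## Appendix I: Concentration Inequalities

### A. Standard Results

We use four facts.

- **(F1)** [13] Let $A_n$ be independent, positive semi-definite $k\times k$ matrices with $\|A_n\|\le\beta$ and $\lambda_{\min}(\sum\mathbb EA_n)\ge\kappa$. Then $\mathbb P\{\lambda_{\min}(\sum A_n)\le\kappa/2\}\le ke^{-\kappa/(8\beta)}$.
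- **(F2)** [14] Let $f$ be a function of independent variables that changes by at most $b_n$ when the $n$-th variable changes. Then $\mathbb P\{f\ge\mathbb Ef+\tau\}\le\exp(-2\tau^2/\sum b_n^2)$ for $\tau\ge0$.
- **(F3)** [14] An $L$-Lipschitz function $h$ of a standard Gaussian vector satisfies $\operatorname{Var}h\le L^2$ and $\mathbb P\{|h-\mathbb Eh|>L\tau\}\le2e^{-\tau^2/2}$.
- **(F4)** [15] The unit sphere of $\mathbb C^d$ has a subset $\mathscr N$ of at most $9^{2d}$ points such that $\|H\|\le2\max_{y\in\mathscr N}|y^*Hy|$ for every Hermitian $H$.

### B. Concentration on an Invariant Event

Assume the symmetry and concentration hypotheses of Theorem 5. Write $U=[u_1^0\ \cdots\ u_N^0]$. Lipschitz constants refer to the Frobenius norm. Let $\Omega\subset(\operatorname{supp}\nu)^N$ be closed, with $\mathbb P(\Omega)\ge1/2$.

**Lemma 8:** If $f:\Omega\to\mathbb R$ is $L$-Lipschitz, then $\operatorname{Var}(f\mid\Omega)\le4K^2L^2$ and, for $\tau\ge0$,
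$$
\mathbb P\bigl(\Omega\cap\{|f-\mathbb E[f\mid\Omega]|>KL(2+\tau)\}\bigr)\le4e^{-\tau^2/2}.
$$

*Proof:* The set $A^N$ has Gaussian measure at least $1/2$. Hence the preimage $\widetilde\Omega\subset A^N$ of $\Omega$ has Gaussian measure at least $1/4$. The pullback of $f$ to $\widetilde\Omega$ is $KL$-Lipschitz, so it extends to a $KL$-Lipschitz function $h$ on the whole space. By (F3),
$$
\mathbb E\bigl[(h-\mathbb Eh)^2\mid\widetilde\Omega\bigr]\le4K^2L^2.
$$
This bounds both $\operatorname{Var}(f\mid\Omega)$ and $(\mathbb E[f\mid\Omega]-\mathbb Eh)^2$. Now apply the tail bound in (F3). Conditioning on $A^N$ costs at most a factor of two. ∎

**Lemma 9:** Suppose that $\Omega$ is invariant under $U\mapsto GU$ for $G\in\Gamma$. Let $Z:\Omega\to\mathbb C^{d\times N}$ be $L$-Lipschitz, with $Z(GU)=GZ(U)$. Put $m^2=\mathbb E[\|Z\|_F^2\mid\Omega]/d$ and $s=10KL\sqrt d$. Then
$$
\mathbb P\bigl(\Omega\cap\{\|ZZ^*-m^2I\|>4ms+2s^2\}\bigr)\le4e^{-13d}.
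$$

*Proof:* The matrix $\mathbb E[ZZ^*\mid\Omega]$ commutes with $\Gamma$, so it equals $m^2I$ by Schur's Lemma. For a unit vector $y$, the $L$-Lipschitz function $f=\|Z^*y\|_2$ therefore has conditional mean square $m^2$. The variance bound places its conditional mean within $2KL$ of $m$.

Lemma 8 with $\tau=6\sqrt d$ gives $|f-m|\le s$, and so $|f^2-m^2|\le2ms+s^2$, outside a subset of $\Omega$ of probability at most $4e^{-18d}$. Take a union bound over the set in (F4), using $81<e^5$. ∎

## Appendix II: Convergence Proofs

### A. Contraction

Assume $(\kappa,r)$-transversality, and put $q=1-\kappa/40$. Let $T$ act on $d\times N$ matrices by applying $T_{u_n^0}$ to column $n$. Define $\mathcal T$ to be the event that
$$
\|T(ES_0)\|_F^2\ge\tfrac12\kappa\|E\|_F^2\quad\text{for all }E\in\mathscr V.
$$
The left side is the sum of the independent quadratic forms $p_n\|T_{u_n^0}Eu_n^0\|_2^2$. Each is at most $\beta\|E\|_F^2$, and $\dim\mathscr V\le d^2$. By (F1),
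$$
\mathbb P(\mathcal T^c)\le d^2e^{-\kappa/(8\beta)}. \tag{5}
$$

Call an index $j$ *controlled* if
$$
\|S_j-S_0\|\le\frac{\sqrt\kappa}{20},\qquad\|E_j\|\le\frac{\sqrt\kappa}{20},\qquad\max_n\|u_n^j-u_n^0\|_\infty\le r.
$$
None of these conditions involves the Frobenius norm.

**Lemma 10:** On $\mathcal T$, if $j+1$ is controlled, then $g_{j+1}\le qg_j$.

*Proof:* Drop the subscript $j+1$ from $S,X,E,Q,g$, and put $\varepsilon=\sqrt\kappa/20$. For $|x|\le1/20$ we have $|(1+x)^{-1/2}-1+x/2|\le x^2/2$. Thus $Q-I=-E/2+B$ with $\|B\|_F\le\varepsilon\|E\|_F/2$, and
$$
X-S=-\tfrac12ES_0-\tfrac12E(S-S_0)+BS.
$$
The last two terms have total Frobenius norm at most $\frac32\varepsilon\|E\|_F$. Since $\sigma_{\min}(S)\ge0.97$, we also have $\|E\|_F\ge1.97g$. Therefore
$$
\|T(X-S)\|_F\ge\Bigl(\frac1{2\sqrt2}-\frac3{40}\Bigr)\sqrt\kappa\,\|E\|_F\ge\frac12\sqrt\kappa\,g.
$$

Let $h=\|X_j-S\|_F\le g_j$. Column $n$ of $X_j-S$ is a multiple of a normal at $u_n^{j+1}$, so $\|T(X_j-S)\|_F\le\sqrt\kappa\,h/8$. If $h>2g$, the lemma is immediate. Otherwise,
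$$
\|X-X_j\|_F\ge\|T(X-S)\|_F-\|T(X_j-S)\|_F\ge\sqrt\kappa\,g/4.
$$
Now (3) gives $g_j^2\ge h^2\ge(1+\kappa/17)g^2$. Finally, $(1+\kappa/17)^{-1/2}\le q$. ∎

**Lemma 11:** On $\mathcal T$, suppose that an index $J$ satisfies
$$
\|S_J-S_0\|\le\sqrt\kappa/40,\qquad\max_n\|u_n^J-u_n^0\|_\infty\le r/2,\qquad g_J\le g_*.
$$
Then $g_{j+1}\le qg_j$ for every $j\ge J$.

*Proof:* Let $j\ge J$, and assume that $g_{i+1}\le qg_i$ for $J\le i<j$. Then $\sum_{i=J}^jg_i\le40g_*/\kappa$. By (1) and (2),
$$
\|S_{j+1}-S_J\|_F\le\frac{80g_*}\kappa\le\frac{\sqrt\kappa}{40},\qquad
\|u_n^{j+1}-u_n^J\|_2\le\frac{160Rg_*}\kappa\le\frac r2,
$$
and $\|E_{j+1}\|\le3g_*\le\sqrt\kappa/20$. So $j+1$ is controlled, and Lemma 10 continues the induction. ∎

*Proof of Theorem 2:* The matrix $E_0=\sum p_n(u_n^0u_n^{0*}-I)$ is a sum of independent, centered terms. Hence
$$
\mathbb E\|E_0\|_F^2=\sum_n p_n^2\,(\mathbb E\|u\|_2^4-d)\le\beta R^2.
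$$
Changing $u_n^0$ changes $\|E_0\|_F$ by at most $b_n=\sqrt2\,p_nR^2$, and $\sum b_n^2\le2\beta R^2$. If $g_*\ge2R\sqrt\beta$, then (F2) yields
$$
\mathbb P\{g_0>g_*\}\le\mathbb P\{\|E_0\|_F>g_*\}\le e^{-g_*^2/(4R^2\beta)}.
$$
Combine this with (5) and with Lemma 11 for $J=0$. If $g_*<2R\sqrt\beta$, the claimed bound exceeds one. ∎

### B. The Zero–One Law

We prove Theorem 4. A semialgebraic set has a finite partition into connected, smooth, semialgebraic manifolds with the following property: a stratum that meets the closure of another stratum lies in that closure and has smaller dimension [16, Sec. 9.1].

Call a stratum *maximal* if it lies in the closure of no other. Maximal strata are relatively open in $\mathscr C$, and their union $O$ is dense. For $u\in O$, let $\Pi_u$ project onto the tangent space at $u$. This map is continuous and semialgebraic on $O$. Put $\Pi_u=0$ elsewhere.

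Assume $(*)$, and suppose that $E\in\mathscr V$ satisfies $\mathbb E\|\Pi_uEu\|_2^2=0$. Since $\nu$ has full support, $\Pi_uEu=0$ throughout $O$. The form $u^*Eu$ has gradient $2Eu$, so it is constant on each maximal stratum. By density it takes finitely many values on $\mathscr C$, and hence it is constant on each component.

By $(*)$ the form is constant on $\mathscr C$, and by isotropy its value is $\operatorname{Tr}E$. In other words, $E$ is orthogonal to every $uu^*-I$, which forces $E=0$. Since $\mathscr V$ is finite-dimensional, some $\kappa\in(0,1]$ satisfies
$$
\mathbb E\|\Pi_uEu\|_2^2\ge2\kappa\|E\|_F^2\quad\text{for all }E\in\mathscr V.
$$

Let $O_r$ consist of those $u\in O$ for which each $v\in\mathscr C$ with $\|v-u\|_\infty\le r$ lies in $O$ and has $\|\Pi_v-\Pi_u\|\le\sqrt\kappa/8$. These sets are semialgebraic, and they increase to $O$ as $r\downarrow0$. Choose $r$ with $\nu(O\setminus O_r)\le\kappa/R^2$. Put $T_u=\Pi_u$ on $O_r$ and $T_u=0$ elsewhere.

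This change lowers the last expectation by at most $\kappa\|E\|_F^2$, so the first condition of Definition 1 holds. The second holds because a normal $w$ at $v\in O$ satisfies $\Pi_vw=0$. Theorem 2 with $\beta=R^2/N$ gives the first assertion.

Now let $H$ witness the failure of $(*)$. The components of $\mathscr C$ are compact and finite in number, so they are separated by some distance $\Delta>0$. Since $\mathbb Eg_0^2\le R^4/N$, the event $g_0<\min\{1/2,\Delta/(4R)\}$ has probability tending to one. On this event, (1) and (2) prevent any vector from ever leaving its component. Thus, for every $j$,
$$
\operatorname{Tr}HE_j=\frac1N\sum_{n=1}^N\bigl(u_n^{0*}Hu_n^0-\operatorname{Tr}H\bigr).
$$
The summands are independent, identically distributed and centered. Their variance is positive because $\nu$ has full support. By the Central Limit Theorem, the sum is non-zero with probability tending to one. In that case $3g_j\ge\|E_j\|_F\ge|\operatorname{Tr}HE_0|/\|H\|_F>0$ for all $j$. ∎

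### C. Control of the Trajectory

We prove Theorem 5. If $d\le\log N$, then $\beta d^2\log N\le c$, and Corollary 3 applies. So assume that $d>\log N$. Since $\beta\ge1/N$, taking $c$ small forces $N$ to exceed any given function of $K$. Define
$$
J=\lceil80K\log N\rceil,\qquad a=120K\sqrt\beta,\qquad t=5000K^2\sqrt{\beta\log N}.
$$
For small $c$ we have $a\le t$ and
$$
KJt\le1/(80K). \tag{6}
$$
We shall control the first $J$ iterates by concentration and leave the rest to Lemma 11.

*Step 1: Good events.* Let $\Omega_0=(\operatorname{supp}\nu)^N$. For $0\le j\le J$, let $\Omega_{j+1}$ be the subset of $\Omega_j$ on which
$$
\|E_j\|\le a,\qquad\|S_j-S_0\|\le\frac{\sqrt\kappa}{40},\qquad\max_n\|(Q_j-I)u_n^j\|_\infty\le t. \tag{7}
$$
Fix $j\le J$. On $\Omega_j$, stability shows successively for $i<j$ that $u_n^{i+1}$ is uniquely determined and lies within $\ell_\infty$ distance $Kt$ of $u_n^i$. All these points are typical by (6), and
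$$
\|u_n^i-u_n^0\|_\infty\le KJt\qquad(i\le j). \tag{8}
$$
Thus $S_j$ is a continuous function of $U$ on $\Omega_j$. Elements of $\Gamma$ preserve $\mathscr C$, $\mathscr X$ and all the norms in (7). By induction, $\Omega_j$ is closed and $\Gamma$-invariant, and $S_j(GU)=GS_j(U)$.

*Step 2: Dependence on the start.* Take $U,U'\in\Omega_j$, and put $D=\|U-U'\|_F$. Primes denote the run from $U'$. For $i<j$, add the inequalities (3) for $S_i$ and $S_i'$ and apply Cauchy–Schwarz. This gives
$$
\|X_i-X_i'\|_F\le(1-a)^{-1/2}\|S_i-S_i'\|_F\le(1+t)\|S_i-S_i'\|_F.
$$
Stability gives $\|S_{i+1}-S_{i+1}'\|_F\le(1+Kt)\|X_i-X_i'\|_F$. Since $e^{2KJt}\le2$,
$$
\|S_i-S_i'\|_F\le2\sqrt p\,D\qquad(i\le j). \tag{9}
$$

Suppose that $i\le j$ and $\|E_i\|,\|E_i'\|\le a$, which is automatic for $i<j$. Then (9) implies $\|E_i-E_i'\|_F\le5\sqrt p\,D$. For Hermitian matrices $M,M'$ with orthonormal eigenpairs $(\lambda_k,x_k)$ and $(\mu_l,y_l)$, one has
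$$
\|f(M)-f(M')\|_F^2=\sum_{k,l}|f(\lambda_k)-f(\mu_l)|^2\,|\langle x_k,y_l\rangle|^2.
$$
The function $(1+x)^{-1/2}$ is $\sqrt2$-Lipschitz on $[-1/2,1/2]$. Hence $\|Q_i-Q_i'\|_F\le8\sqrt p\,D$, and
$$
\|(Q_i-Q_i')u\|_2\le8\sqrt\beta\,D\quad(u\in\mathscr C),\qquad\|Q_i-I\|\le a. \tag{10}
$$
For $i<j$, stability now yields
$$
\|u_n^{i+1}-u_n'^{\,i+1}\|_2\le(1+Kt)\bigl((1+t)\|u_n^i-u_n'^{\,i}\|_2+8\sqrt\beta\,D\bigr).
$$
Iterate this bound, using $8J\sqrt\beta\le1$, to obtain
$$
\|u_n^j-u_n'^{\,j}\|_2\le4D. \tag{11}
$$

*Step 3: Probability of the good events.* Assume that $\mathbb P(\Omega_j)\ge3/4$. We examine the three conditions in (7) in turn.

Apply Lemma 9 to $Z=S_j$. Here $m=1$, and (9) permits $s=20K\sqrt\beta\le1$. So $\|E_j\|\le6s=a$, outside a subset of $\Omega_j$ of probability at most $4N^{-13}$.

Next, apply Lemma 9 to $Z=S_j-S_0$. Now $m\le KJt$ by (8), and we may take $s=30K\sqrt\beta$. Outside another subset of probability at most $4N^{-13}$,
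$$
\|S_j-S_0\|\le m+2s\le2KJt\le\sqrt\kappa/40.
$$

For the last condition, work on $\Omega_j'=\Omega_j\cap\{\|E_j\|\le a\}$. This set is closed and invariant, and it has probability at least $1/2$. By (10) and (11), the map $U\mapsto(Q_j-I)u_n^j$ is Lipschitz on $\Omega_j'$ with constant
$$
8\sqrt\beta+4a\le500K\sqrt\beta.
$$
It changes sign under $U\mapsto-U$, so its conditional mean vanishes. Apply Lemma 8 with $\tau=4\sqrt{\log N}$ to the real and imaginary parts of each entry, for each $n$. Outside a subset of probability at most $2dN\cdot4N^{-8}$, all these numbers have modulus at most $3000K^2\sqrt{\beta\log N}\le t/\sqrt2$.

Altogether, $\mathbb P(\Omega_j\setminus\Omega_{j+1})\le16N^{-6}$. For large $N$ we have $16(J+1)N^{-6}\le N^{-2}/2$. The assumption $\mathbb P(\Omega_j)\ge3/4$ therefore propagates, and $\mathbb P(\Omega_{J+1})\ge1-N^{-2}/2$.

*Step 4: Conclusion.* For small $c$, the bound (5) is at most $N^{-2}/2$. On $\mathcal T\cap\Omega_{J+1}$, relations (6)–(8) show that each index $j\le J$ is controlled. Lemma 10 gives $g_{j+1}\le qg_j$ for $j<J$. Since $g_0\le\sqrt d\,a\le\sqrt d$ and $N$ is large,
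$$
g_J\le e^{-J/(40K)}\sqrt d\le\frac{\sqrt d}{N^2}\le\frac1{3200K^2\sqrt d}\le g_*.
$$
The other hypotheses of Lemma 11 follow from (6)–(8). Hence the contraction continues for all $j\ge J$. ∎

### D. The PAR Constraint

We prove Theorem 7. Nearest points on a subset of a sphere are unchanged by positive scaling. So the starting law $\nu$ is that of $P(z)$, where $P$ projects onto $\mathscr C_\rho$ and the real and imaginary parts of the entries of $z$ are independent standard normal variables. This law is invariant under the group $\Gamma$ of all monomial unitary matrices. By Schur's Lemma, every $\Gamma$-invariant law on $\mathscr C_\rho$ is isotropic.

**The case $\rho=1$.** Here $\nu$ is uniform on the torus, and the matrices in $\mathscr V$ have zero diagonal. Define $(T_uw)_m=\mathrm iu_m\operatorname{Im}(\bar u_mw_m)$. Independence of the phases gives $\mathbb E\|T_uEu\|_2^2=\frac12\|E\|_F^2$. A normal at $v$ has entries $\lambda_mv_m$ with $\lambda_m$ real, so $\|T_uw\|_2\le\|v-u\|_\infty\|w\|_2$. Thus the pair is $(1/2,1/12)$-transversal.

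For concentration, use the $3$-Lipschitz map $\varphi(\xi)_m=e^{2\pi\mathrm i\Phi(\xi_m)}$ on $\mathbb R^d$, where $\Phi$ is the normal distribution function. For stability, note that $P$ normalizes each entry, so $\|P(z)-u\|_\infty\le2t$. Proposition 6 with $\gamma=\gamma'=1/(1-t)$ supplies the Lipschitz bound. Theorem 5 applies with $K=12$.

**The case $\rho>1$.** Put $\delta=\sqrt\rho$. All constants below depend only on $\rho$.

*Step 1: Concentration.* The function $\gamma\mapsto\mathbb E\min\{\gamma^2|z_1|^2,\rho\}$ increases continuously and strictly from $0$ to $\rho$. Let it equal one at $\gamma_*$, and put $\theta=\mathbb P\{0.6\le\gamma_*|z_1|\le0.9\}$. Let $A$ be the set of $z$ for which
$$
\|[0.9\gamma_*z]\|_2^2\le d\le\|[1.1\gamma_*z]\|_2^2
$$
and at least $\theta d/2$ entries satisfy $0.6\le\gamma_*|z_m|\le0.9$. Three applications of (F2) give $\mathbb P(A^c)\le3e^{-c_1d}$ for some $c_1>0$. Choose $d_0$ so that $d\ge d_0$ implies $\theta d\ge4$ and $\mathbb P(A)\ge1/2$.

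On $A$ we have $P(z)=[\gamma z]$ for some $\gamma\in[0.9\gamma_*,1.1\gamma_*]$. By Proposition 6, $P$ is $1.1\gamma_*$-Lipschitz on $A$. For $d\ge d_0$, let $\nu_A$ be the law of $P(z)$ given $A$. It is $\Gamma$-invariant. Each point of its support has at least $\theta d/2$ entries with modulus in $[0.54,0.99]$.

*Step 2: Transversality.* Define
$$
F=F(u)=\{m:\ 1/2\le|u_m|\le(1+\delta)/2\}.
$$
Let $T_u$ project onto the vectors that are supported on $F$ and orthogonal to $u$.

For $d\ge d_0$, permutation invariance gives
$$
\nu_A\{1,2\in F\}=\frac{\mathbb E_{\nu_A}\,|F|(|F|-1)}{d(d-1)}\ge\frac{\theta^2}8,
$$
and hence $\nu\{1,2\in F\}\ge\theta^2/16$. For each $d<d_0$, the latter probability is positive, because the event occurs whenever $z$ is near the all-ones vector. So a single constant $\omega\in(0,1]$ bounds all these probabilities from below.

Under either law, the quadratic form $E\mapsto\mathbb E\|T_uEu\|_2^2$ is invariant under conjugation by $\Gamma$. Invariance under diagonal unitaries leaves only the monomials $E_{mm}E_{ll}$ and $|E_{ml}|^2$. On traceless matrices, which include $\mathscr V$, invariance under permutations then reduces the form to
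$$
k_1\sum_mE_{mm}^2+k_2\sum_{m\ne l}|E_{ml}|^2.
$$
We bound $k_1$ and $k_2$ on the event $1,2\in F$ by testing against a vector $w$ in the range of $T_u$.

- For $E=e_1e_1^*-e_2e_2^*$, take $w=|u_2|^2u_1e_1-|u_1|^2u_2e_2$. Then $\|T_uEu\|_2^2\ge4/(|u_1|^{-2}+|u_2|^{-2})\ge1/2$. Thus $k_1\ge\omega/4$.
- For $E=e_1e_2^*+e_2e_1^*$, take $w=\mathrm iu_1e_1$. Then $\|T_uEu\|_2^2\ge\frac14\sin^2(\arg u_2-\arg u_1)$. Given the moduli, the phases are independent and uniform. Thus $k_2\ge\omega/16$.

The first condition of Definition 1 therefore holds with $\kappa=\omega/16$.

Put $r=\min\{(\delta-1)/4,\sqrt\kappa/32\}$. Let $w$ be a normal at $v$, where $\|v-u\|_\infty\le r$. We may assume that $F=F(u)$ is non-empty. On $F$ we have $1/4\le|v_m|<\delta$. So the restriction $v_F$ can move a short distance in any direction along its sphere while $v$ remains in $\mathscr C_\rho$. It follows that $w_F=\lambda v_F$ for a real $\lambda$. Since $T_uu_F=0$,
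$$
\|T_uw\|_2=|\lambda|\,\|T_u(v_F-u_F)\|_2\le|\lambda|\,r\sqrt{|F|}\le4r\|w\|_2.
$$
This is the second condition. Both $\nu$ and $\nu_A$ are $(\kappa,r)$-transversal.

*Step 3: Stability for $\nu_A$.* Take $K\ge100$. A typical $u$ has at least $\theta d/2$ entries with modulus in $[1/2,1]$. Let $\|z-u\|_\infty\le t\le1/K$, and put $s=96t/\theta$. For large $K$, we have $s\le1/2$ and $(1+s)(1+t)\le\delta$.

Consider $\psi(\gamma)=\|[\gamma z]\|_2^2$. Since $\|[z]-u\|_2\le t\sqrt d$, we have $|\psi(1)-d|\le3td$. Every entry contributes a non-decreasing term to $\psi$. The entries just singled out have $|z_m|\ge1/4$, and they are not truncated for $\gamma\le1+s$. Therefore
$$
\psi(1+s)-\psi(1)\ge\frac{s\theta d}{32}=3td,\qquad\psi(1)-\psi(1-s)\ge3td.
$$
So $\psi(\gamma)=d$ for some $\gamma\in[1-s,1+s]$. Proposition 6 gives uniqueness and the Lipschitz constant $1+s$. Moreover,
$$
\|[\gamma z]-u\|_\infty\le\|\gamma z-u\|_\infty\le s(\delta+t)+t.
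$$
Stability follows for all large $K$.

*Step 4: Conclusion.* Choose a constant $C_1$ so that $d>C_1\log N$ implies $d\ge d_0$ and $3e^{-c_1d}\le1/(2N^2)$. Condition (4) says that $\beta\log^3N\le c$.

If $d\le C_1\log N$, then $\beta d^2\log N\le C_1^2c$. For small $c$, Corollary 3 applies to $\nu$.

If $d>C_1\log N$, then all $N$ Gaussian vectors lie in $A$, except with probability at most $1/(2N)$. Given that they do, the starting vectors are independent with law $\nu_A$, which satisfies the hypotheses of Theorem 5. The total probability of failure is at most $1/(2N)+N^{-2}\le1/N$. In both cases the rate is $q=1-\omega/640$. ∎
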